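\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\hE{\widehat{\mathbb{E}}}
\def\hpi{\widehat{\pi}}
\def\G{\mathcal{G}}
\def\Rk{\mathfrak{R}}
\def\Var{\mathrm{Var}}
\def\poly{\mathrm{poly}}
\def\one{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\textbf{Instance-Optimal Offline Reinforcement Learning with Linear Representation: Beyond Variance Information}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

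\begin{abstract}
\emph{Offline reinforcement learning} in linear Markov decision processes (MDPs) is well understood in the worst case, where variance-weighted pessimistic value iteration is nearly minimax optimal. It has remained open, even for tabular MDPs, how much data a \emph{given} problem requires and whether one algorithm can meet that requirement on all problems at once.

We answer both questions. Perturb the reward parameters by a Gaussian vector with an explicit covariance $\Omega/K$, where $K$ is the number of episodes, and take the expected increase of the optimal value. Under feature coverage and two regularity conditions, and after a burn-in, this number is the local minimax suboptimality of the instance, up to a universal constant factor in $K$. No factor of the dimension, the horizon or a logarithm is lost, and the state and action spaces may be infinite. A polynomial-time algorithm, \emph{likelihood-weighted value iteration} (LWVI), attains the limit. The limit is not governed by the variance of the value function: every value-based method can need arbitrarily many times more data than LWVI. We also prove that a burn-in independent of the state space is impossible. For tabular MDPs we remove uniform coverage, regularity and burn-in, at the price of an $\widetilde O(1/K)$ term that involves only single-policy coverage.
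\end{abstract}

\section{Introduction}

In \emph{offline reinforcement learning} (offline RL), a learner receives $K$ episodes logged by a behavior policy $\mu$ and must return a good policy without collecting more. The linear MDP (Jin et al., 2020) is the basic model for this task on large state spaces. For this model, Yin et al.\ (2022) combined pessimism with regression weighted by the variance of the value function. They stated bounds with leading term
\begin{equation}\label{eq:old}
\sqrt{d/K}\;\sum_{h=1}^H\big\|\E_{\pi^\star}[\phi(s_h,a_h)]\big\|_{(\Lambda_h^\star)^{-1}},
\end{equation}
where $\Lambda^\star_h$ is the variance-weighted feature covariance, and matched this term on a family of hard instances. Although \eqref{eq:old} depends on the instance, there are two reasons to doubt that it measures the difficulty of the instance.

\begin{itemize}
\item It describes how hard it is to \emph{evaluate} an optimal policy, whereas the learner only has to \emph{find} one. Gaps and margins give much faster rates. Yin et al.\ (2022) left instance-dependent optimality as an open problem. Yin and Wang (2021) asked how it should be defined for tabular MDPs, and Xiao et al.\ (2021) showed that a pointwise definition is unattainable already with two arms.
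\item It uses a single moment of the next state. In a linear MDP the whole next-state distribution is linear in the features, and the remaining moments may carry information about values.
\end{itemize}

This leads to the following question.

\centerline{\textbf{\emph{What is the statistical limit of an individual linear MDP, and can one algorithm reach it?}}}

\subsection{Related works}

\textbf{Minimax offline RL.} Tabular rates are settled (Li et al., 2024). For linear models, Jin et al.\ (2021) and Zanette et al.\ (2021) analyzed pessimism. Variance weighting entered offline RL through Min et al.\ (2021) and Yin et al.\ (2022). Xiong et al.\ (2023) resolved a dependence issue in that analysis and proved near-minimax bounds under feature coverage. Li et al.\ (2022) obtained adaptive minimax rates for linear contextual bandits, over classes defined by coverage.

\textbf{Instance-dependent offline RL.} Hu et al.\ (2021), Nguyen-Tang et al.\ (2023) and Wang et al.\ (2026) prove fast rates under margin, gap or growth conditions. Where matching lower bounds are known, they concern classes of instances. The per-instance tabular lower bound of Yin and Wang (2021) differs from their upper bound by $\sqrt{H/\bar d_m}$, where $\bar d_m$ is the least positive visitation probability. Khamaru et al.\ (2021) treat estimation of $Q^\star$, which is a different loss.

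\textbf{Local minimax theory.} Hirano and Porter (2009) and Duchi and Ruan (2021) develop local asymptotic theory for treatment choice and stochastic optimization. Closest to us, Yang and Yuan (2026) relate the local minimax risk of linear stochastic optimization over Kullback--Leibler neighborhoods to a Gaussian decision problem. We need finite-sample bounds with dimension-free constants, for an objective that is nonlinear in the data distribution. Our complexity measure is a Gaussian offset complexity in the spirit of Liang et al.\ (2015).

\textbf{Efficiency.} Our matrix $\Omega$ is an efficiency bound of the classical kind for conditional moment restrictions (Chamberlain, 1987). Xie et al.\ (2023) study such bounds for evaluating a fixed policy in a linear MDP. Cheikhi and Russo (2024) exhibit other structured evaluation problems in which value-based methods lose information.

\subsection{Our contribution}

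We define the local risk of an instance through perturbations that move each statistic of the data by about one standard error. We then prove the following.
\begin{enumerate}
\item One explicit function $\G$ gives the local risk up to a universal constant factor in the sample size, and LWVI attains it without knowing the instance (Theorems~\ref{thm:upper} and~\ref{thm:lower}, Corollary~\ref{cor:main}). This answers the question of Yin et al.\ (2022) under their coverage assumption, for regular instances.
\item Variance weighting is not instance-optimal, and neither is any other value-based method. The loss is unbounded already for $d=3$. The burn-in of any instance-optimal learner must depend on the state space (Theorem~\ref{thm:sep}).
\item For tabular MDPs, matching bounds hold for every $K$ and every behavior policy, up to a higher-order term in the single-policy concentrability (Theorem~\ref{thm:tab}).
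\end{enumerate}

\section{Preliminaries}

\subsection{Problem settings}

\textbf{Episodic linear MDPs.} The horizon is $H$, the state space $\mathcal S$ is standard Borel, and the action space is a compact metric space. The known feature map $\phi(s,a)\in\R^d$ is measurable in $s$, continuous in $a$, and has norm at most one. Policies are Markov and may be randomized.

\begin{definition}[Linear MDP]
The transitions are $P_h(\cdot\mid s,a)=\ip{\phi(s,a)}{\nu_h(\cdot)}$ for unknown $\R^d$-valued measures $\nu_h$. A transition $(s,a,s')$ earns $\ip{\phi(s,a)}{\theta_h}+\rho_h(s')\in[0,1]$, with both terms nonnegative.
\end{definition}

The usual model has $\rho_h=0$. The term $\rho_h$ allows a random reward to be recorded in the next state, which covers all tabular MDPs with random rewards. We treat $\rho_h$ and $\theta_h$ as known; the data determine $\theta_h$ exactly once the observed features span $\R^d$. We write $\nu_h(f)=\int f\,d\nu_h$.

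\textbf{Values and occupancies.} Let $V^\star_h,Q^\star_h$ be the optimal value functions and fix a deterministic optimal policy $\pi^\star$. Let $v^\pi$ be the expected return of $\pi$, and let $\Delta(\pi)=v^\star-v^\pi$. We write $\Delta_{M'}$ for suboptimality in another MDP $M'$. Put
\[
Y_h=\rho_h+V^\star_{h+1}\in[0,H],\qquad x^\pi=\big(\E_\pi[\phi(s_h,a_h)]\big)_{h\le H}\in\R^{dH},\qquad x^\star=x^{\pi^\star}.
\]
For $z\in\R^{dH}$, let $M\oplus z$ be the MDP $M$ with $\theta_h$ replaced by $\theta_h+z_h$. Its rewards may leave $[0,1]$.

\textbf{Offline learning and local risk.} A learner maps $K$ independent episodes of $\mu$ to a policy $\hpi$. We write $\E_M$ for expectation over one such episode in $M$. A learner tailored to $M$ can ignore the data, so a meaningful benchmark must also test it on nearby instances.

\begin{definition}[Local risk]\label{def:local}
A \emph{local alternative} to $M$ at sample size $K$ is a random linear MDP $M'$ that differs from $M$ only in the measures $\nu_h$ and satisfies:
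\begin{enumerate}
\item[(i)] $|dP'_h(\cdot\mid s,a)/dP_h(\cdot\mid s,a)-1|\le 1/(2H)$ for all $h,s,a$;
\item[(ii)] for every bounded function $f$ of an episode and every $x\ge0$,
\[
\P\Big(|\E_{M'}f-\E_Mf|>x\sqrt{\Var_M(f)/K}\Big)\le 2e^{-x^2/2}.
\]
\end{enumerate}
Let $\Rk_K(\hpi;M)$ be the supremum of $\E[\Delta_{M'}(\hpi)]$ over local alternatives, with the data drawn from $M'$. The \emph{local risk} is $\Rk_K(M)=\inf_{\hpi}\Rk_K(\hpi;M)$, where the learner may depend on $M$ and $\mu$.
\end{definition}

Since $M'=M$ is allowed, $\Rk_K(\hpi;M)$ bounds the expected suboptimality on $M$ itself. For a nonrandom $M'$, condition (ii) describes the classical $\chi^2$-neighborhood of size $O(1/K)$. Nonrandom alternatives alone give a benchmark that no learner can match within dimension-free factors (Appendix~\ref{app:missing}).

\subsection{Assumptions}

\begin{assumption}[Feature coverage; Yin et al., 2022]\label{as:cov}
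$\Sigma_h:=\E_M[\phi(s_h,a_h)\phi(s_h,a_h)^\top]\succeq\kappa I$ for all $h$ and some $\kappa>0$.
\end{assumption}

Let $\mu_h$ and $\bar\nu_h$ be the laws of $\phi(s_h,a_h)$ and of $s_{h+1}$ in the data. Since $\nu_h(f)=\Sigma_h^{-1}\E_M[\phi f(s_{h+1})]$, the measure $\nu_h$ has a density $q_h$ with respect to $\bar\nu_h$, and $\|q_h\|\le1/\kappa$. The transition density is $p_h(s'\mid\phi)=\ip{\phi}{q_h(s')}$. To each next state we attach an inverse Fisher information
\[
W_h(s')=\lim_{\zeta\downarrow0}W^\zeta_h(s'),\qquad W_h^\zeta(s')=\Big(\E_{\phi\sim\mu_h}\frac{\phi\phi^\top}{p_h(s'\mid\phi)+\zeta}\Big)^{-1}.
\]
The limit exists by monotonicity. We take the mean and variance of $Y_h$ under this matrix weight:
\begin{equation}\label{eq:omega}
\bar Y_h=\Big(\int Y_hW_h\,d\bar\nu_h\Big)\Big(\int W_h\,d\bar\nu_h\Big)^{+},\qquad
\Omega_h=\int (Y_hI-\bar Y_h)\,W_h\,(Y_hI-\bar Y_h)^\top d\bar\nu_h .
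\end{equation}
Here $+$ denotes the pseudoinverse. We call $\Omega=\mathrm{diag}(\Omega_1,\dots,\Omega_H)$ the \emph{efficient covariance}. The next assumption is used only for the lower bound.

\begin{assumption}[Bounded influence]\label{as:reg}
There is $\beta<\infty$ such that, for all $h$, $\bar\nu_h$-almost every $s'$ and every $\phi=\phi(s,a)$, we have $\|(Y_h(s')I-\bar Y_h)W_h(s')\phi\|\le\beta\,p_h(s'\mid\phi)$.
\end{assumption}

It ensures that the least favorable perturbations keep all transition probabilities nonnegative. Let $\Lambda_h^\star=\E_{\mu_h}[\phi\phi^\top/\max\{1,\Var(Y_h\mid\phi)\}]$ be the matrix in \eqref{eq:old}.

\begin{proposition}\label{prop:omega}
Under Assumption~\ref{as:cov}, $\Omega_h\preceq(\Lambda_h^\star)^{-1}$. Assumption~\ref{as:reg} holds in each of these cases.
\begin{enumerate}
\item[(a)] The MDP is tabular, that is, the features are one-hot. Then $\beta\le H/\kappa$, and $\Omega_h$ is diagonal with entries $\Var(Y_h\mid s,a)/\mu_h(s,a)$.
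\item[(b)] $p_h\ge p_0>0$. Then $\beta\le 2H/(\kappa^4p_0^2)$ and $\Omega_h\succeq p_0\Var_{\bar\nu_h}(Y_h)I$.
\item[(c)] There are finitely many feature vectors, and each has positive probability under every $\mu_h$.
\end{enumerate}
\end{proposition}

Case (b) is dense among linear MDPs, since it contains $(1-p_0)P_h+p_0\bar\nu_h$ for every $p_0\in(0,1]$.

\section{Algorithm}

Call a learner \emph{value-based} if it sees a state only through its reward and its features $\phi(s,\cdot)$. This class contains least-squares value iteration and the linear algorithms of Jin et al.\ (2021), Zanette et al.\ (2021), Yin et al.\ (2022) and Xiong et al.\ (2023). The following example shows what it can miss.

\begin{example}\label{ex}
Let $H=1$. The actions $(i,j)\in\{\pm1\}^2$ are logged uniformly, and $\phi=(1,i,j)/\sqrt3$ at every state. The states are $(y,k)\in\{0,1\}\times\{\pm1\}$, and the reward is the $y$ of the next state. For $\alpha\in(0,1)$ and $|\lambda|\le\alpha/4$, let
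\[
P(1,k\mid i,j)=\tfrac14\big(1+(1-\alpha)ik\big)+\tfrac{\lambda i}2,\qquad
P(0,k\mid i,j)=\tfrac14\big(1+(1-\alpha)jk\big)-\tfrac{\lambda i}2 .
\]
The reward is Bernoulli with mean $\frac12+\lambda i$, so it reveals $\lambda$ to accuracy $1/\sqrt K$. The transitions of probability about $\alpha/4$ reveal $\lambda$ to accuracy $\sqrt{\alpha/K}$.
\end{example}

\textbf{Motivation.} A variance weight depends on where a transition starts. In Example~\ref{ex}, the information in a transition also depends on where it ends. We therefore weight each transition by its inverse estimated probability.

\subsection{Likelihood-Weighted Value Iteration}

Fix nested partitions $\mathcal B_1,\mathcal B_2,\dots$ that generate the Borel sets of $\mathcal S$, where $\mathcal B_m$ has at most $m$ cells. If $\mathcal S$ is finite, use singletons for $m\ge|\mathcal S|$. Algorithm~\ref{alg} estimates the cell probabilities by a minimum chi-square fit, in the tradition of Neyman (1949). It uses ordinary least squares for the variation of the target within cells. Below, $\hE$ is the average over episodes, and at step $h$ we write $\phi=\phi(s_h,a_h)$, $s'=s_{h+1}$ and $\one_j=\one\{s'\in B_j\}$. The subscript $[0,1]$ denotes clipping.

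\begin{algorithm}[ht]
\caption{Likelihood-Weighted Value Iteration (LWVI)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K$ episodes and the partition $\mathcal B_m=\{B_j\}$. Set $\widehat V_{H+1}=0$.
\FOR{$h=H,\dots,1$}
\STATE $\widehat\Sigma\leftarrow\hE[\phi\phi^\top]$ and $\widehat\nu^{\rm ls}(f):=\widehat\Sigma^{-1}\hE[\phi f(s')]$. If $\widehat\Sigma$ is singular, return any policy.
\STATE $\widehat\omega_j(\phi)\leftarrow1/\big(\ip{\phi}{\widehat\nu^{\rm ls}(\one_j)}_{[0,1]}+m^{-2}\big)$
\STATE $(\widehat b_j)_j\leftarrow\arg\min\sum_j\hE\big[\widehat\omega_j(\phi)(\one_j-\ip{\phi}{b_j})^2\big]$ subject to $\sum_jb_j=\widehat\nu^{\rm ls}(1)$
\STATE $\widehat\nu_h(f):=\widehat\nu^{\rm ls}(f)+\sum_j\widehat y_j(f)\big(\widehat b_j-\widehat\nu^{\rm ls}(\one_j)\big)$, where $\widehat y_j(f)=\hE[f\one_j]/\max\{\hE\one_j,m^{-2}\}$
\STATE $\widehat w_h\leftarrow\theta_h+\widehat\nu_h(\rho_h+\widehat V_{h+1})$ and $\widehat Q_h\leftarrow\ip{\phi}{\widehat w_h}$
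\STATE $\widehat V_h(\cdot)\leftarrow\max_a\widehat Q_h(\cdot,a)$, with maximizer $\hpi_h(\cdot)$
\ENDFOR
\STATE \textbf{Output:} $\hpi$.
\end{algorithmic}
\end{algorithm}

The algorithm solves linear systems of polynomial size and performs $HK$ linear maximizations over actions. On tabular MDPs it is planning in the empirical model.

\subsection{Main result}

Let $Z\sim N(0,I_{dH})$. The complexity of the instance is
\begin{equation}\label{eq:G}
\boxed{\;\G(t)=\E\big[v^\star(M\oplus t\,\Omega^{1/2}Z)\big]-v^\star(M)=\E\sup_\pi\Big\{t\,\ip{\Omega^{1/2}Z}{x^\pi}-\Delta(\pi)\Big\}.\;}
\end{equation}
Let $\G_0$ be the same function with $\Omega$ replaced by $I$, so that $\G_0(t)\le tH\sqrt d$. Throughout, $C$ is a universal constant, $\poly$ is a polynomial with universal degree and coefficients, and $\eta,\delta\in(0,1]$.

The \emph{resolution} $m_\eta$, defined in Appendix~\ref{app:upper}, is the number of cells needed to approach $\Omega$ within tolerance $\eta$. It is finite for every instance. It equals $1$ for tabular MDPs, and it is at most $\lceil1/p_0\rceil$ if $\mathcal S$ is finite and all transition probabilities are at least $p_0$.

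\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumption~\ref{as:cov}, if $m\ge m_\eta$ and $K\ge\poly(d,H,m,\frac1\kappa,\frac1\eta,\log\frac2\delta)$, then
\[
\Rk_K(\mathrm{LWVI};M)\le\G\big(C/\sqrt K\big)+\G_0\big(C\eta/\sqrt K\big)+\delta .
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Under Assumptions~\ref{as:cov} and~\ref{as:reg}, if $K\ge\poly(d,H,\beta,\frac1\kappa,\frac1\eta,\log\frac2\delta)$, then
\[
\Rk_K(M)\ge\G\big(1/(100\sqrt K)\big)-\G_0\big(\eta/\sqrt K\big)-\delta .
\]
\end{theorem}

The $\G_0$ terms disappear when the noise is nondegenerate.\footnote{If $\rho_H=0$, the last step involves no learning. Fold its optimal reward into $\rho_{H-1}$ and halve all rewards before applying the corollary.}

\begin{corollary}[Instance optimality]\label{cor:main}
There is a universal $a>0$ with the following property. Run LWVI with $m=\lceil K^a\rceil$. Suppose Assumptions~\ref{as:cov} and~\ref{as:reg} hold and $\Omega\succeq\gamma I$ with $\gamma\in(0,1]$. If $K\ge\poly(d,H,\beta,\frac1\kappa,\frac1\gamma,m_{\sqrt\gamma/200},\log\frac2\delta)$, then
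\[
\G\Big(\frac1{200\sqrt K}\Big)-\delta\;\le\;\Rk_K(M)\;\le\;\Rk_K(\mathrm{LWVI};M)\;\le\;\G\Big(\frac C{\sqrt K}\Big)+\delta .
\]
In particular, $\Rk_{C'K}(\mathrm{LWVI};M)\le\Rk_K(M)+2\delta$ for a universal integer $C'$.
\end{corollary}

Thus knowing the instance to within one standard error is worth only a constant factor of data. The slack $\delta$ may be exponentially small in a power of $K$, so the result captures every polynomial rate.

\textbf{Comparing to Yin et al.\ (2022) and Xiong et al.\ (2023).} Let $\mathcal X^\star$ be the set of limits of $x^{\pi_n}$ along sequences with $\Delta(\pi_n)\to0$. Then (Appendix~\ref{app:missing})
\begin{equation}\label{eq:width}
\lim_{t\to0}\frac{\G(t)}t=\E\sup_{x\in\mathcal X^\star}\ip{\Omega^{1/2}Z}{x}\le\sqrt d\sum_{h=1}^H\sup_{x\in\mathcal X^\star}\|x_h\|_{(\Lambda_h^\star)^{-1}} .
\end{equation}
So the coefficient of $1/\sqrt K$ is, up to constants, the Gaussian width of the set of optimal occupancies. It vanishes when that set is a single point. The form \eqref{eq:old} arises from enclosing the set in ellipsoids and replacing $\Omega_h$ by $(\Lambda_h^\star)^{-1}$. The next theorem shows that the second step is a real loss for these algorithms.

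\begin{theorem}[Separations]\label{thm:sep}
For each $\alpha\in(0,1)$ there is a family of linear MDPs with $H=1$, $d=3$, $\kappa=1/3$ and $\beta,1/\gamma\le\poly(1/\alpha)$ such that, for all $K\ge\poly(1/\alpha)$, every member has $\Rk_K(M)\le C\sqrt{\alpha/K}$. Moreover:
\begin{enumerate}
\item[(a)] On the members with four states, LWVI has expected suboptimality at most $C\sqrt{\alpha/K}$. Every value-based learner has at least $1/(15\sqrt K)$ on one of them.
\item[(b)] Every learner has expected suboptimality at least $1/(15\sqrt K)$ on some member with $20K^2$ states.
\end{enumerate}
\end{theorem}

By (b), no learner satisfies Corollary~\ref{cor:main} with a burn-in that depends only on $d,H,\beta,\kappa,\gamma,\delta$. A quantity such as the resolution is unavoidable.

\textbf{Comparing to Xiao et al.\ (2021).} Their impossibility result compares suboptimalities on exactly the same instance and at the same sample size. We make no such pointwise claim. Pessimism can beat LWVI on a particular $M$, but it remains subject to Theorem~\ref{thm:lower} around $M$.

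\textbf{Adaptivity and fast rates.} Let $\mathrm{gap}_h(s)=\inf_{a\ne\pi_h^\star(s)}\{V_h^\star(s)-Q^\star_h(s,a)\}$. If $\P_{\pi^\star}(\mathrm{gap}_h(s_h)\le x)=O(x^b)$ for all $h$, then $\G(t)=O(t^{1+b})$ (Appendix~\ref{app:missing}). This gives margin rates of the kind found by Hu et al.\ (2021), with a condition on $\pi^\star$ only.

\subsection{LWVI-Pessimistic: Removing the assumptions for tabular MDPs}

Now let $M$ be any tabular MDP with $S$ states and $A$ actions, and let $\mu$ be arbitrary. Index coordinates by $i=(h,s,a)$, so that $x^\pi_i$ is a visitation probability. Let $N_i$ be the number of visits in the data, and put
\[
\sigma_i^2=\Var(Y_h\mid s,a),\qquad\iota=\log(2HSAK),\qquad\mathcal C^\star=\sum_{i:\,x_i^\star>0}x_i^\star/x_i^\mu .
\]
The number $\mathcal C^\star$ is at most $HS$ times the single-policy concentrability coefficient. The algorithm LWVI-P plans in the empirical model after subtracting $B/(N_i+1)$ from each reward. Unvisited pairs are given arbitrary transitions. Define $\G_B$ by \eqref{eq:G} with the diagonal covariance
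\[
\Omega^B_{ii}=\frac{\sigma_i^2}{x_i^\mu}\ \text{ if } Kx^\mu_i\sigma_i^2\ge B,\qquad\Omega^B_{ii}=0\ \text{ otherwise}.
\]

\begin{theorem}\label{thm:tab}
For every $K\ge1$ and every $B\ge\poly(H,S,A,\iota)$, the output $\hpi$ of LWVI-P on $M$ satisfies
\[
\E[\Delta(\hpi)]\le\G_B\Big(\frac{16}{\sqrt K}\Big)+\frac{CB\iota\,\mathcal C^\star}K,\qquad\text{while}\qquad
\Rk_K(M)\ge\G_B\Big(\frac1{48\sqrt K}\Big)-\frac{B\,\mathcal C^\star}K .
\]
The lower bound uses a local alternative that changes only the pairs with $\Omega^B_{ii}>0$.
\end{theorem}

Multiplying $K$ and $B$ by the same constant leaves $\Omega^B$ unchanged, so the leading terms again match up to a universal factor of data. The penalty has order $1/N_i$, where the usual one has order $1/\sqrt{N_i}$. For this criterion, pessimism is needed only at second order.

\section{Proof Overview}

The proofs rest on the convex function
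\begin{equation}\label{eq:F}
F(z)=\sup_\pi\ell_z(\pi),\qquad\ell_z(\pi)=\ip{z}{x^\pi-x^\star}-\Delta(\pi).
\end{equation}
We have $\G(t)=\E F(t\Omega^{1/2}Z)$, and the suboptimality of $\pi$ in $M\oplus z$ is $F(z)-\ell_z(\pi)$. Since $\G(1/\sqrt K)$ can be far smaller than $1/\sqrt K$, a normal approximation with additive error is too crude. We use three other steps.

First, errors in the transitions act on $Q$-functions exactly like reward perturbations. The output of LWVI is optimal for $M\oplus\widehat z$, where $\widehat z$ is an empirical average plus a remainder of order $1/K$. The remainder stays inside $F$, where a small multiple of a Gaussian vector dominates it.

Second, the sampling noise and the local alternative are both dominated by Gaussian vectors in the convex order. This gives the upper bound with no union bound over policies.

Third, we put a Gaussian prior $g$ on the least favorable directions. Integration by parts shows that the learner's occupancy has the same correlation with $g$ as with the score of the data. The score is dominated in the convex order by a fraction of $g$, so the learner collects only a fraction of the available gain. The identity is the one behind the van Trees inequality (Gill and Levit, 1995) and the score attack (Cai et al., 2023). Applying convex order to it, in place of Cauchy--Schwarz, retains the geometry of the policy set.

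\section{Discussion and Conclusion}

The difficulty of a regular offline linear MDP is the expected gain from an explicit Gaussian perturbation of its rewards. One efficient algorithm attains this limit, and doing so requires information that value functions do not contain.

The results have limitations. We did not optimize the constants or the polynomials. Theorem~\ref{thm:lower} excludes boundary instances that violate Assumption~\ref{as:reg}. Random rewards must have a linear law, and not only a linear mean. Finally, we removed feature coverage only for tabular MDPs, and extending Theorem~\ref{thm:tab} to general features remains open.

\section*{References}
{\small
A.~Ben-Tal and M.~Teboulle (1990). A geometric property of the least squares solution of linear equations. \emph{Linear Algebra Appl.}

T.~T.~Cai, Y.~Wang and L.~Zhang (2023). Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152.

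G.~Chamberlain (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics}.

D.~Cheikhi and D.~Russo (2024). On the limited representational power of value functions and its links to statistical (in)efficiency. arXiv:2403.07136.

J.~Duchi and F.~Ruan (2021). Asymptotic optimality in stochastic optimization. \emph{Ann. Statist.}

R.~Gill and B.~Levit (1995). Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli}.

K.~Hirano and J.~Porter (2009). Asymptotics for statistical treatment rules. \emph{Econometrica}.

Y.~Hu, N.~Kallus and M.~Uehara (2021). Fast rates for the regret of offline reinforcement learning. \emph{COLT}.

C.~Jin, Z.~Yang, Z.~Wang and M.~Jordan (2020). Provably efficient reinforcement learning with linear function approximation. \emph{COLT}.

Y.~Jin, Z.~Yang and Z.~Wang (2021). Is pessimism provably efficient for offline RL? \emph{ICML}.

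K.~Khamaru, E.~Xia, M.~Wainwright and M.~Jordan (2021). Instance-optimality in optimal value estimation: Adaptivity via variance-reduced Q-learning. arXiv:2106.14352.

M.~Ledoux and M.~Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.

G.~Li, C.~Ma and N.~Srebro (2022). Pessimism for offline linear contextual bandits using $\ell_p$ confidence sets. \emph{NeurIPS}.

G.~Li, L.~Shi, Y.~Chen, Y.~Chi and Y.~Wei (2024). Settling the sample complexity of model-based offline reinforcement learning. \emph{Ann. Statist.}

T.~Liang, A.~Rakhlin and K.~Sridharan (2015). Learning with square loss: Localization through offset Rademacher complexity. \emph{COLT}.

Y.~Min, T.~Wang, D.~Zhou and Q.~Gu (2021). Variance-aware off-policy evaluation with linear function approximation. \emph{NeurIPS}.

J.~Neyman (1949). Contribution to the theory of the $\chi^2$ test. \emph{Proc. Berkeley Symp.}

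T.~Nguyen-Tang, M.~Yin, S.~Gupta, S.~Venkatesh and R.~Arora (2023). On instance-dependent bounds for offline reinforcement learning with linear function approximation. \emph{AAAI}.

J.~Tropp (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}

R.~van Handel (2025). On the subgaussian comparison theorem. arXiv:2512.18588.

S.~Wang, J.~Blanchet and P.~Glynn (2026). Fast convergence of policy regret in learning stochastic optimal control. arXiv:2605.26361.

C.~Xiao, Y.~Wu, T.~Lattimore, B.~Dai, J.~Mei, L.~Li, C.~Szepesv\'ari and D.~Schuurmans (2021). On the optimality of batch policy optimization algorithms. \emph{ICML}.

C.~Xie, W.~Yang and Z.~Zhang (2023). Semiparametrically efficient off-policy evaluation in linear Markov decision processes. \emph{ICML}.

W.~Xiong, H.~Zhong, C.~Shi, C.~Shen, L.~Wang and T.~Zhang (2023). Nearly minimax optimal offline reinforcement learning with linear function approximation: Single-agent MDP and Markov game. \emph{ICLR}.

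H.~Yang and M.~Yuan (2026). Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007.

M.~Yin and Y.-X.~Wang (2021). Towards instance-optimal offline reinforcement learning with pessimism. \emph{NeurIPS}.

M.~Yin, Y.~Duan, M.~Wang and Y.-X.~Wang (2022). Near-optimal offline reinforcement learning with linear representation: Leveraging variance information with pessimism. \emph{ICLR}.

A.~Zanette, M.~Wainwright and E.~Brunskill (2021). Provable benefits of actor-critic methods for offline reinforcement learning. \emph{NeurIPS}.
}

\appendix
\begin{center}{\LARGE\textbf{Appendix}}\end{center}

\section{Notation List}

\begin{tabular}{ll}
$Y_h$ & Bellman target $\rho_h+V^\star_{h+1}$\\
$\mu_h,\ \bar\nu_h$ & laws of the feature and of the next state in the data\\
$q_h,\ p_h$ & densities of $\nu_h$ and of $P_h$ with respect to $\bar\nu_h$\\
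$W_h,\ \bar Y_h,\ \Omega_h$ & matrix weight, mean and variance; see \eqref{eq:omega}\\
$F,\ \ell_z$ & see \eqref{eq:F}\\
$Z,\ \|x\|_W$ & a standard Gaussian vector, and $\sqrt{x^\top Wx}$
\end{tabular}

We omit the index $h$ when an argument concerns a single step. A condition $K\ge\poly(\dots,\log K)$ follows from a condition $K\ge\poly(\dots)$ with a larger polynomial.

\section{Some preparations}

\begin{lemma}\label{lem:F}
$F$ is convex, nonnegative and $2\sqrt H$-Lipschitz, and $F(0)=0$. Moreover:
\begin{enumerate}
\item[(a)] $cF(z)\le F(cz)$ for $c\ge1$, and $F(z^1+\dots+z^k)\le\frac1k\sum_lF(kz^l)$.
\item[(b)] If $LL^\top\preceq L'L'^\top$, then $\E F(LZ)\le\E F(L'Z)$.
\item[(c)] If $\|e\|\le r$, then $F(Le)\le\E F(7rLZ)$ for every matrix $L$.
\item[(d)] If $\hpi$ is optimal for $M\oplus\widehat z$, then $F(z)-\ell_z(\hpi)\le F(z)+F(2\widehat z-z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
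$F$ is a supremum of affine functions with slopes of norm at most $2\sqrt H$, and $\ell_z(\pi^\star)=0$. Part (a) is convexity. For (b), add an independent Gaussian vector and use Jensen's inequality.

For (c), fix $\pi$ and put $y=L^\top(x^\pi-x^\star)$. With probability above $1/7$ we have $\ip Zy\ge\|y\|$, and then $F(rLZ)\ge\ell_{Le}(\pi)$. Since $F\ge0$, this gives $\ell_{Le}(\pi)\le7\,\E F(rLZ)$. Now apply (a).

For (d), $\ell_z(\hpi)=2\ell_{\widehat z}(\hpi)-\ell_{2\widehat z-z}(\hpi)\ge2F(\widehat z)-F(2\widehat z-z)$, and $F(\widehat z)\ge0$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Suppose $M'$ satisfies Definition~\ref{def:local}(i) and has the same optimal $Q$-functions as $M\oplus z$. Then, for every $\pi$,
\[
\tfrac12\big(F(z)-\ell_z(\pi)\big)\le\Delta_{M'}(\pi)\le2\big(F(z)-\ell_z(\pi)\big).
\]
\end{lemma}

\begin{proof}
Let $V,Q$ be the common optimal value functions. In both MDPs the suboptimality of $\pi$ is the expectation of $\sum_h[V_h(s_h)-Q_h(s_h,a_h)]\ge0$. The density ratio of the two trajectory laws lies between $(1-\frac1{2H})^H\ge\frac12$ and $(1+\frac1{2H})^H\le2$.
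\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:omega}]
Since $0\preceq\int YW\preceq H\int W$, the range of $\int YW$ lies in that of $\int W$. Therefore
\begin{equation}\label{eq:orth}
\int(YI-\bar Y)W\,d\bar\nu=0,\qquad\int YW(YI-\bar Y)^\top d\bar\nu=\Omega .
\end{equation}
The first identity is the optimality condition for $c=\bar Y^\top x$ in
\begin{equation}\label{eq:var}
x^\top\Omega x=\min_{c\in\R^d}\int\|Yx-c\|^2_W\,d\bar\nu .
\end{equation}
Let $w(\phi)$ be bounded and $v=\E_{\mu_h}[w\phi]$. By Cauchy--Schwarz, $\|v\|_{W^\zeta}^2=\E[w\,\phi^\top W^\zeta v]\le\E[w^2(p+\zeta)]^{1/2}\|v\|_{W^\zeta}$. Letting $\zeta\downarrow0$ gives
\begin{equation}\label{eq:GM}
\big\|\E_{\mu_h}[w\phi]\big\|^2_{W(s')}\le\E_{\mu_h}[w^2p(s'\mid\phi)].
\end{equation}
Take $w=x^\top(\Lambda^\star)^{-1}\phi/\max\{1,\Var(Y\mid\phi)\}$ and $c=\E[w\phi\,\E(Y\mid\phi)]$. Then $Y(s')x-c=\E_{\mu_h}[w\,(Y(s')-\E(Y\mid\phi))\,\phi]$. By \eqref{eq:var} and \eqref{eq:GM}, $x^\top\Omega x\le\E[w^2\Var(Y\mid\phi)]\le x^\top(\Lambda^\star)^{-1}x$.

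(a) Here $W$ and $\bar Y$ are diagonal, with entries $p(s'\mid s,a)/\mu_h(s,a)$ and $\E(Y\mid s,a)$. Substitute these into the definitions.

(b) From $p_0\le p\le1/\kappa$ we get $p_0I\preceq W\preceq\kappa^{-2}I$. Hence $\|\bar Y\|\le H/(\kappa^2p_0)$, which gives the bound on $\beta$. The bound on $\Omega$ follows from \eqref{eq:var}.

(c) A weighted least-squares solution is a convex combination of the exact solutions of the nonsingular $d\times d$ subsystems (Ben-Tal and Teboulle, 1990). So it is bounded uniformly in the weights. Take weights $\mu_h(\phi)/(p(s'\mid\phi)+\zeta)$ and response $\one\{\phi=\phi_0\}$. The solution is $\mu_h(\phi_0)W^\zeta\phi_0/(p(s'\mid\phi_0)+\zeta)$. Letting $\zeta\downarrow0$ shows that $\|W\phi_0\|$ is at most a constant times $p(s'\mid\phi_0)$, uniformly in $s'$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{The influence function and the resolution}

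Fix a step and put $\epsilon=m^{-2}$. For bounded $f$, let $\mathsf r[f]=f(s')-\ip{\phi}{\nu(f)}$ be its residual. Let $\omega(\phi,b)=1/(\ip\phi b_{[0,1]}+\epsilon)$. This lies in $[\frac12,\frac1\epsilon]$ and is $\epsilon^{-2}$-Lipschitz in $b$. The population versions of the quantities in Algorithm~\ref{alg} are
\[
\omega_j=\omega(\phi,\nu(B_j)),\qquad W_j=\big(\E_M[\omega_j\phi\phi^\top]\big)^{-1},\qquad y_j=\frac{\E_M[Y\one_j]}{\max\{\bar\nu(B_j),\epsilon\}} .
\]
With $Y^m=\sum_jy_j\one_j$ and $\bar Y^m=(\sum_jy_jW_j)(\sum_jW_j)^{-1}$, define
\[
\psi_h=\underbrace{\Sigma^{-1}\phi\,\mathsf r[Y-Y^m]}_{\psi'}+\underbrace{\sum_j(y_jI-\bar Y^m)W_j\,\omega_j\phi\,\mathsf r[\one_j]}_{\psi''} .
\]
Since $\epsilon I\preceq W_j\preceq\frac2\kappa I$, we have $\|\psi_h\|\le\poly(H,m,1/\kappa)$. The $\psi_h$ are martingale differences under $M$. So $\psi=(\psi_h)_h$ is centered and has a block-diagonal covariance $\Omega^m$. The resolution $m_\eta$ is the least positive integer such that every $m\ge m_\eta$ satisfies
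\begin{equation}\label{eq:res}
\Omega^m\preceq2\Omega+\eta^2I .
\end{equation}
The proof of Theorem~\ref{thm:upper} applies to any partition with at most $m$ cells that satisfies \eqref{eq:res}.

\begin{lemma}\label{lem:res}
We have $m_\eta<\infty$, and $m_\eta=1$ for tabular MDPs. If $Y$ and $q$ are constant on cells and $P(B_j\mid s,a)\ge m^{-2}$ for all $j,s,a$, then $\Omega^m\preceq2\Omega$.
\end{lemma}

\begin{proof}
Fix $x$ and let $v_j=(y_jI-\bar Y^m)^\top x$. The indicators $\one_j$ are disjoint, and $\omega_j^2P(B_j\mid\phi)\le\omega_j$. Bounding a conditional variance by a second moment gives
\[
\E\ip x{\psi''}^2\le\sum_j\E\big[(v_j^\top W_j\phi)^2\omega_j\big]=\sum_j\|v_j\|^2_{W_j}=\min_c\sum_j\|y_jx-c\|^2_{W_j}.
\]
Choosing $c=\bar Y^\top x$, we obtain
\begin{equation}\label{eq:cov2}
\mathrm{Cov}(\psi'')\preceq\sum_j(y_jI-\bar Y)W_j(y_jI-\bar Y)^\top .
\end{equation}
In the last case of the lemma, $\psi'=0$ and $W_j\preceq2\bar\nu(B_j)W(s')$ for $s'\in B_j$, so $\Omega^m\preceq2\Omega$. In the tabular case, $W_j\omega_j\phi=\Sigma^{-1}\phi$ and $\sum_j\mathsf r[\one_j]=0$. Hence $\psi_h=\Sigma^{-1}\phi\,\mathsf r[Y]$ and $\Omega^m=\Omega$.

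In general, cells of mass below $\epsilon$ have total mass at most $1/m$. Martingale convergence therefore gives $Y^m\to Y$ in $L^2(\bar\nu)$, so $\mathrm{Cov}(\psi')\to0$. Let $q^m$ be the cell average of $q$. On cells of positive mass put $\zeta_m=\|q^m-q\|+\epsilon/\bar\nu(B_j)$. Then $\zeta_m\to0$ in $L^1(\bar\nu)$. For $s'\in B_j$,
\[
P(B_j\mid\phi)+\epsilon\le\bar\nu(B_j)\big(p(s'\mid\phi)+\zeta_m(s')\big),\quad\text{so}\quad W_j\preceq\bar\nu(B_j)\,W^{\zeta_m(s')}(s').
\]
A null cell has $W_j=\epsilon\Sigma^{-1}$, so null cells contribute $O(1/m)$ to \eqref{eq:cov2}. Thus
\[
\mathrm{Cov}(\psi'')\preceq\int(Y^mI-\bar Y)W^{\zeta_m}(Y^mI-\bar Y)^\top d\bar\nu+o(1)I .
\]
The integrand converges in probability to the one in \eqref{eq:omega}. It is uniformly integrable because $\|W^\zeta\|\le(\kappa^{-1}+\zeta)/\kappa$. Hence $\Omega^m_h\preceq2\,\mathrm{Cov}(\psi')+2\,\mathrm{Cov}(\psi'')\preceq2\Omega_h+o(1)I$.
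\end{proof}

\subsection{LWVI solves a reward perturbation of $M$}

\begin{lemma}\label{lem:lin}
Let $\hE$ be the expectation under any random probability measure on episodes such that, for all bounded $f$ and all $x\ge0$,
\begin{equation}\label{eq:conc}
\P\big(|\hE f-\E_Mf|>x\|f\|_\infty/\sqrt K\big)\le4e^{-x^2/8}.
\end{equation}
Write $\poly$ for $\poly(d,H,m,1/\kappa,\log(2K/\delta))$, and let $K\ge\poly$. With probability at least $1-\delta$, Algorithm~\ref{alg} run with $\hE$ computes the optimal $Q$-functions of $M\oplus z$ for some $z$ with $\|z-\hE\psi\|\le\poly/K$.
\end{lemma}

\begin{proof}
Here $O(\cdot)$ hides a deterministic factor $\poly$. We intersect polynomially many events of two kinds. The first is \eqref{eq:conc} for a fixed function. The second concerns a family $g_b$ of $\E_M$-centered functions, indexed by $b\in\R^d$, that is $O(1)$-Lipschitz in $b$ for the supremum norm. For fixed $b_0$ and $r$, it states that
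\begin{equation}\label{eq:unif}
\sup_{\|b-b_0\|\le r}\|\hE(g_b-g_{b_0})\|=O(r/\sqrt K).
\end{equation}
This follows from \eqref{eq:conc} by a union bound over an $(r/\sqrt K)$-net with at most $(3\sqrt K)^d$ points.

\textbf{Step 1: least squares.} We have $\widehat\Sigma=\Sigma+O(K^{-1/2})$. So $\widehat\Sigma$ is invertible, $\widehat\Sigma^{-1}=\Sigma^{-1}+O(K^{-1/2})$, and
\begin{equation}\label{eq:ls}
\widehat\nu^{\rm ls}(f)-\nu(f)=\widehat\Sigma^{-1}\hE[\phi\,\mathsf r[f]] .
\end{equation}
In particular $\widehat\nu^{\rm ls}(1)=\nu(1)$. For $f=Y$ and $f=\one_j$, the right side is $O(K^{-1/2})$ and equals $\Sigma^{-1}\hE[\phi\,\mathsf r[f]]+O(1/K)$.

\textbf{Step 2: the weighted fit.} Put $\widehat W_j=(\hE[\widehat\omega_j\phi\phi^\top])^{-1}$ and $\widehat U_j=\hE[\widehat\omega_j\phi\,\mathsf r[\one_j]]$. The Lagrange conditions for line 5 give
\[
\widehat b_j-\nu(B_j)=\widehat W_j\Big(\widehat U_j-\big(\textstyle\sum_l\widehat W_l\big)^{-1}\sum_l\widehat W_l\widehat U_l\Big).
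\]
By Step 1, $\|\widehat\omega_j-\omega_j\|_\infty=O(K^{-1/2})$, so $\widehat W_j=W_j+O(K^{-1/2})$. The function $\omega(\phi,b)\phi\,\mathsf r[\one_j]$ is centered for every $b$. Hence \eqref{eq:unif} gives $\widehat U_j=\hE[\omega_j\phi\,\mathsf r[\one_j]]+O(1/K)$, which is $O(K^{-1/2})$. Also $\widehat y_j(Y)=y_j+O(K^{-1/2})$. Substituting into line 6,
\begin{equation}\label{eq:main}
(\widehat\nu_h-\nu_h)(Y_h)=\hE\psi_h+O(1/K).
\end{equation}
Let $r_0=\poly/\sqrt K$ be a deterministic bound on the norm of \eqref{eq:main} for all $h$.

\textbf{Step 3: nearby targets.} Write $Q^\star_{h+1}=\ip\phi{w^\star_{h+1}}$ and $f_w=\max_a\ip{\phi(\cdot,a)}w-V^\star_{h+1}$. The map $w\mapsto f_w$ is $1$-Lipschitz and vanishes at $w^\star_{h+1}$. Put $r=4Hr_0/\kappa$. Apply \eqref{eq:unif} to \eqref{eq:ls}, and use $|\widehat y_j(f)|\le\|f\|_\infty$ in line 6. This gives
\[
\sup_{\|w-w^\star_{h+1}\|\le r}\|(\widehat\nu_h-\nu_h)(f_w)\|=O(r/\sqrt K)=O(1/K),
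\]
which is at most $r_0$ when $K\ge\poly$.

\textbf{Step 4: induction.} Define $z_h=(\widehat\nu_h-\nu_h)(\rho_h+\widehat V_{h+1})$. Line 7 becomes $\widehat w_h=\theta_h+z_h+\nu_h(\rho_h+\widehat V_{h+1})$, which is the Bellman optimality equation of $M\oplus z$.

We show by backward induction that $\|z_h\|\le2r_0$ and $z_h=\hE\psi_h+O(1/K)$. For $h=H$ this is \eqref{eq:main}. Suppose $\|z_l\|\le2r_0$ for all $l>h$. Then $\|\widehat V_l-V_l^\star\|_\infty\le2Hr_0$ for those $l$, so $\|\widehat w_{h+1}-w^\star_{h+1}\|\le2r_0+2Hr_0/\kappa\le r$. Since $\widehat\nu_h$ is linear, Step 3 and \eqref{eq:main} give both claims at step $h$. The bounds used do not change along the induction.
\end{proof}

\subsection{Completing the proof}

Let $M'$ be a local alternative, and let $\hE$ be the empirical average of its data. Both $\E_{M'}$ and $\hE$ satisfy \eqref{eq:conc}, by Definition~\ref{def:local}(ii) and Hoeffding's inequality. When run with $\E_{M'}$, the algorithm has $\widehat\nu^{\rm ls}=\nu'_h$ and $\widehat b_j=\nu_h'(B_j)$, so it computes the optimal $Q$-functions of $M'$.

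Put $u=\E_{M'}\psi$ and $\xi=\hE\psi-u$, and apply Lemma~\ref{lem:lin} twice. Outside an event of probability $\delta/(2H)$, there are $e,\widehat e$ of norm at most $r=\poly/K$ with two properties: $M'$ has the optimal $Q$-functions of $M\oplus(u+e)$, and $\hpi$ is optimal for $M\oplus(u+\xi+\widehat e)$. Lemmas~\ref{lem:transfer} and~\ref{lem:F} then give
\[
\Delta_{M'}(\hpi)\le2F(u+e)+2F(u+2\xi+2\widehat e-e)\le2F(3u)+F(6\xi)+2\G_0(63r).
\]
The exceptional event contributes at most $\delta/2$ to the expectation. Let $L=(\Omega^m+\eta^2I)^{1/2}$.

\emph{The term $u$.} Let $\varsigma$ be an independent random sign. By Definition~\ref{def:local}(ii), applied to linear functions of $\psi$, the vector $\varsigma\sqrt KL^{-1}u$ satisfies the hypothesis of Lemma~\ref{lem:vH}. Since $F\ge0$,
\[
\E F(3u)\le2\,\E F(3\varsigma u)\le2\,\E F(CLZ/\sqrt K).
\]

\emph{The term $\xi$.} Given $M'$, it is an average of independent centered vectors. By Definition~\ref{def:local}(i), their covariance is at most $\E_{M'}[\psi\psi^\top]\preceq2\Omega^m$. Apply Lemma~\ref{lem:gauss} to $(\sqrt2L)^{-1}(\psi-u)$, whose norm is at most $\poly/\eta$. For $K$ as in the theorem, $\E F(6\xi)\le\E F(CLZ/\sqrt K)+\delta/2$.

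By \eqref{eq:res}, $L^2\preceq2\Omega+2\eta^2I$. Also $r\le\eta/\sqrt K$. Parts (a) and (b) of Lemma~\ref{lem:F} now give the theorem.\qed

\section{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:main}}

\subsection{A van Trees inequality in the convex order}

This subsection needs no coverage. Let $\chi_h(s,a,s')\in\R^d$ satisfy the following conditions: the measure $\chi_h(s,a,s')P_h(ds'\mid s,a)$ is linear in $\phi(s,a)$ and has total mass zero, $\E_M[\chi_h\chi_h^\top]\preceq I$, and $\|\chi_h\|\le b$.

Let $g\sim N(0,I_{dH})$. Let $T$ clip each coordinate to $[-R,R]$, where $R=\sqrt{2\log(8dH^2/\delta)}$. With $t=1/(24\sqrt K)$, define $M^g$ by
\[
P^g_h(ds'\mid s,a)=(1+\zeta_h)P_h(ds'\mid s,a),\qquad\zeta_h=t\,\ip{T(g_h)}{\chi_h(s,a,s')} .
\]

\begin{lemma}\label{lem:vT}
If $K\ge b^2\,\poly(d,H,\log(2K/\delta))$, then $M^g$ is a local alternative. Moreover, let $\|L\|\le1$ and $u=LT(g)$. Every learner that is given data from $M^g$ satisfies
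\[
\E\big[2F(u/2)-\tfrac12\ell_{2u}(\hpi)\big]\ge\tfrac32\,\E F(LZ/2)-\delta .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: $M^g$ is a local alternative.} We have $|\zeta_h|\le\varepsilon:=tR\sqrt d\,b\le1/(2H)$. So $M^g$ is a linear MDP that satisfies (i). The likelihood ratio of one episode is
\[
\prod_h(1+\zeta_h)=1+\sum_h\zeta_h+\varrho,\qquad\varrho=\sum_h\zeta_h\Big(\prod_{l<h}(1+\zeta_l)-1\Big).
\]
Since $\|\zeta_h\|_{L^2}\le tR\sqrt d$, we get $\|\varrho\|_{L^2}\le2H^2\varepsilon\,tR\sqrt d\le1/(2\sqrt K)$.

Let $f$ have mean zero and variance one under $M$. The $\chi_h$ are martingale differences, so $\chi=(\chi_h)_h$ has covariance at most $I$, and $v=\E_M[f\chi]$ has norm at most one. Thus
\[
\sqrt K\,|\E_{M^g}f|\le\tfrac1{24}|\ip{T(g)}v|+\tfrac12 .
\]
The variable $\ip{T(g)}v$ is a centered $1$-Lipschitz function of $g$. Gaussian concentration gives (ii) for $x\ge1$. For $x<1$, the bound in (ii) exceeds one.

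\textbf{Step 2: integration by parts.} The likelihood ratio of the data is bounded and Lipschitz in $g$. Its logarithmic gradient is
\[
\mathsf s=t\sum_{k=1}^KX_k,\qquad X_k=\Big(\frac{T'(g_h)\chi_h}{1+\zeta_h}\Big)_{h\le H}\ \text{evaluated on episode }k,
\]
where $T'$ is diagonal with entries in $\{0,1\}$. For any bounded function $y$ of the data and of the learner's randomness, Gaussian integration by parts gives $\E[g_iy]=\E[\partial_i\E(y\mid g)]=\E[\mathsf s_iy]$. Applying this to the coordinates of $x^{\hpi}-x^\star$,
\[
\E\,\ell_{2Lg}(\hpi)=\E\,\ell_{2L\mathsf s}(\hpi)\le\E F(2L\mathsf s).
\]

\textbf{Step 3: domination.} Given $g$, the $X_k$ are independent, and their blocks are martingale differences under $M^g$. Each block has covariance at most $(1+\varepsilon)^{H-1}(1-\varepsilon)^{-1}I\preceq2I$. Also $\|X_k\|\le2\sqrt Hb$. Apply Lemma~\ref{lem:gauss} to $X_k/\sqrt2$, and use $4\sqrt2/24\le1/4$. This gives $\E F(2L\mathsf s)\le\E F(LZ/2)+\delta$.

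This proves the claim with $Lg$ in place of $u$ and with error $\delta/2$. Replacing $g$ by $T(g)$ costs at most $4\sqrt H\,\E\|g-T(g)\|\le4dH^{3/2}e^{-R^2/2}\le\delta/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\psi^\star_h=(YI-\bar Y)W\phi/p$ where $p>0$, and $\psi_h^\star=0$ elsewhere. By Assumption~\ref{as:reg}, $\|\psi_h^\star\|\le\beta$ and $\psi^\star_h\,dP_h=(YI-\bar Y)W\phi\,d\bar\nu$. This measure is linear in $\phi$, and it has mass zero by \eqref{eq:orth}.

From $W\preceq W^\zeta$ we get $W(W^\zeta)^{-1}W\preceq W$. Monotone convergence as $\zeta\downarrow0$ then gives $\E_M[\psi_h^\star\psi_h^{\star\top}]\preceq\Omega_h$. Hence Lemma~\ref{lem:vT} applies to $\chi_h=(\Omega_h+\eta^2I)^{-1/2}\psi^\star_h$, with $b=\beta/\eta$. By \eqref{eq:orth},
\[
\big((\nu_h^g-\nu_h)(Y_h)\big)_h=LT(g)=u,\qquad L=t\,\Omega(\Omega+\eta^2I)^{-1/2}.
\]
Proposition~\ref{prop:omega} gives $\|L\|\le tH/\sqrt\kappa\le1$.

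Let $V^g$ be the optimal value function of $M^g$, and put $z_h=(\nu^g_h-\nu_h)(\rho_h+V^g_{h+1})$. The Bellman equations show that $M^g$ and $M\oplus z$ have the same optimal $Q$-functions. With $\varepsilon=tR\sqrt d\,b$, we have $\|V_h^g-V_h^\star\|_\infty\le H^2\varepsilon$ and $\|(\nu^g_h-\nu_h)(f)\|\le\varepsilon\|f\|_\infty/\kappa$. So $z=u+e$ with $\|e\|\le r:=H^3\varepsilon^2/\kappa$. For $K$ as in the theorem, $14r\le\eta/\sqrt K$.

Convexity gives $F(z)\ge2F(u/2)-F(-e)$, and linearity gives $\ell_z(\hpi)\le\frac12\ell_{2u}(\hpi)+\frac12F(2e)$. By Lemmas~\ref{lem:transfer}, \ref{lem:F}(c) and~\ref{lem:vT},
\[
\E\,\Delta_{M^g}(\hpi)\ge\tfrac12\E[F(z)-\ell_z(\hpi)]\ge\tfrac12\E F(LZ/2)-\tfrac12\G_0(14r)-\delta .
\]
Finally, $t^2\Omega\preceq LL^\top+t^2\eta^2I$, so Lemma~\ref{lem:F} gives $\G(t/4)\le\frac12\E F(LZ/2)+\frac12\G_0(t\eta/2)$. Since $t/4\ge1/(100\sqrt K)$, the theorem follows.\qed

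\subsection{Proof of Corollary~\ref{cor:main}}

Take $\eta=\sqrt\gamma/200$. By Lemma~\ref{lem:F}, $\G_0(\eta t)\le\G(t/200)\le\frac12\G(t/100)$ for all $t>0$. This absorbs the $\G_0$ terms in both theorems. If the polynomial in Theorem~\ref{thm:upper} has degree $k$, take $a=1/(2k)$. Both conditions of that theorem then hold for $m=\lceil K^a\rceil$ under the stated burn-in. The last claim holds with $C'=\lceil(200C)^2\rceil$.\qed

\section{Proof of Theorem~\ref{thm:sep}}

\textbf{Construction.} Start from Example~\ref{ex}. For $N\ge1$, append to the next state an independent uniform index $n\in[N]$. Display $(y,k,n)$ as $(y,\tau(k,n))$, where $\tau:\{\pm1\}\times[N]\to[2N]$ is a bijection. The family consists of all choices of $\lambda$, $N$ and $\tau$. In each member, $\Sigma=I/3$, $\bar\nu$ is uniform and $p\ge\alpha/2$. Proposition~\ref{prop:omega}(b) bounds $\beta$ and $1/\gamma$.

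\textbf{Upper bounds.} Let $e_1,e_2,e_3$ be the standard basis. For each $k$, we have $e_3=\E[w\phi]$ with $w=2\sqrt3\,j\one\{i=-k\}$. When $i=-k$, $P(1,k\mid i,j)\le3\alpha/8$. Taking $c=0$ in \eqref{eq:var} and using \eqref{eq:GM},
\[
\Omega_{33}\le2\cdot12\cdot\tfrac12\cdot\tfrac{3\alpha}8=\tfrac{9\alpha}2 .
\]
The same bound holds for $\Omega_{22}$, using $c=e_2$, the states $(0,k)$ and $w=2\sqrt3\,i\one\{j=-k\}$. With $G\sim N(0,\Omega)$, we get $\G(t)\le t\,\E(|G_2|+|G_3|)/\sqrt3\le2t\sqrt\alpha$.

By Lemma~\ref{lem:res}, the four cells given by $(y,k)$ satisfy \eqref{eq:res} when $m\ge8/\alpha$. Theorem~\ref{thm:upper} with $\eta=\sqrt\alpha$ and $\delta=1/K$ gives $\Rk_K(M)\le C\sqrt{\alpha/K}$, because a learner that knows $M$ knows these cells. For $N=1$ the cells are singletons, so the bound holds for LWVI itself.

\textbf{Lower bounds.} Let $\lambda=\pm1/(8\sqrt K)$ with a uniform sign. A value-based learner observes only the triples $(i,j,y)$. The Kullback--Leibler divergence between the two laws of these observations is at most $16K\lambda^2=1/4$. By Pinsker's inequality, the learner picks the wrong $i$ with probability at least $0.32$. Each mistake costs $2|\lambda|$, so its average suboptimality is at least $0.08/\sqrt K$. This proves (a).

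For (b), take $N=5K^2$ and draw $\tau$ uniformly. With probability at least $0.9$, the $K$ indices $n$ are distinct. This event is independent of $\lambda$ and of all the $(i,j,y,k)$. Given the event and these variables, the labels $\tau(k,n)$ form a uniform sequence of distinct elements. So any learner acts on this event as a randomized value-based learner. Its average suboptimality is at least $0.072/\sqrt K>1/(15\sqrt K)$.\qed

\section{Proof of Theorem~\ref{thm:tab}}

\subsection{Linearization without coverage}

Let $\mathsf h_i^2=\sum_{s'}(\sqrt{P'_i(s')}-\sqrt{P_i(s')})^2$. Writing $P'-P=2\sqrt P(\sqrt{P'}-\sqrt P)+(\sqrt{P'}-\sqrt P)^2$ gives the standard bound
\begin{equation}\label{eq:hell}
|(P'_i-P_i)f|\le2\mathsf h_i\sqrt{P_if^2}+\mathsf h_i^2\|f\|_\infty .
\end{equation}

\begin{lemma}\label{lem:tab}
Let $M'$ differ from $M$ only in its transitions, and put $u_i=(P_i'-P_i)Y_h$. For every $\pi$,
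\[
\big|v^\pi(M')-v^\pi(M)-\ip u{x^\pi}\big|\le\tfrac14\Delta(\pi)+7H^2\ip{\mathsf h^2}{x^\pi}.
\]
\end{lemma}

\begin{proof}
Put $D=\ip{\mathsf h^2}{x^\pi}$, and take all expectations in $M$. The simulation lemma states that
\[
V'^\pi_h(s)-V^\pi_h(s)=\sum_{l\ge h}\E_\pi\big[(P'_l-P_l)(\rho_l+V'^\pi_{l+1})\mid s_h=s\big].
\]
Each integrand is at most $H\mathsf h$ in absolute value, so $\E_\pi(V'^\pi_h-V_h^\pi)^2\le H^3D$. Also $\E_\pi(V^\star_h-V_h^\pi)^2\le H\Delta(\pi)$. By the same identity, the quantity to be bounded is $|\sum_h\E_\pi(P_h'-P_h)(V'^\pi_{h+1}-V^\star_{h+1})|$. By \eqref{eq:hell} and Cauchy--Schwarz, it is at most
\[
HD+2\sqrt{HD}\Big(\sqrt{H^3D}+\sqrt{H\Delta(\pi)}\Big)\le\tfrac14\Delta(\pi)+7H^2D.\qedhere
\]
\end{proof}

Let $n_i=Kx_i^\mu$ and $\mathcal I=\{i:n_i\sigma_i^2\ge B\}$. For $i=(h,s,a)\in\mathcal I$, define
\[
\chi_i=\one\{(s_h,a_h)=(s,a)\}\,\frac{Y_h(s_{h+1})-P_iY_h}{\sigma_i\sqrt{x_i^\mu}},
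\]
and set $\chi_i=0$ otherwise. The vector $\chi$ is centered with covariance at most $I$, and each block satisfies $\|\chi_h\|^2\le H^2K/B$. Below, $\poly$ means $\poly(H,S,A,\iota)$ and does not depend on $B$. Note that $\mathcal C^\star\ge H$.

\subsection{The upper bound}

Let $M'$ be the empirical model. With probability at least $1-2/K$, for all $i$,
\[
\mathsf h_i^2\le\frac{4S\iota}{N_i+1},\qquad|N_i-n_i|\le\sqrt{2n_i\iota}+\iota .
\]
The first bound follows from $\mathsf h^2\le\mathrm{KL}$ and the method of types, which gives $\P(N_i\,\mathrm{KL}(P_i'\|P_i)>x\mid N_i)\le(N_i+1)^Se^{-x}$. The second is Bernstein's inequality. On this event, $N_i+1$ and $n_i+1$ agree within a factor $C\iota$.

Let $\xi=(\Omega^B)^{1/2}\hE\chi$. By \eqref{eq:hell}, $|u_i|\le2\mathsf h_i\sigma_i+H\mathsf h_i^2$. We compare $u$ with $\xi$ in two cases.
\begin{itemize}
\item If $i\in\mathcal I$, then $n_i\ge1$ and $\xi_i=u_iN_i/n_i$. So $|u_i-\xi_i|\le\poly/(N_i+1)$.
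\item If $i\notin\mathcal I$, then $\xi_i=0$ and $\sigma_i^2\le(B+H^2)/(n_i+1)$. So $|u_i-\xi_i|\le\poly\sqrt B/(N_i+1)$.
\end{itemize}
For $B\ge\poly$, the penalty $b_i=B/(N_i+1)$ is therefore at least $|u_i-\xi_i|+7H^2\mathsf h_i^2$. Lemma~\ref{lem:tab} gives, for all $\pi$,
\[
|v^\pi(M')-v^\pi(M)-\ip\xi{x^\pi}|\le\tfrac12\Delta(\pi)+\ip b{x^\pi}.
\]
The output maximizes $v^\pi(M')-\ip b{x^\pi}$. Comparing it with $\pi^\star$ yields $\frac12\Delta(\hpi)\le\ip\xi{x^{\hpi}-x^\star}+2\ip b{x^\star}$. Hence
\[
\Delta(\hpi)\le F(4\xi)+8\ip b{x^\star}\le F(4\xi)+CB\iota\,\mathcal C^\star/K .
\]
Since $\|\chi\|^2\le H^3K/B$, Lemma~\ref{lem:gauss} gives $\E F(4\xi)\le\G_B(16/\sqrt K)+1/K$. The exceptional event contributes at most $2H/K$.

\subsection{The lower bound}

Apply Lemma~\ref{lem:vT} to $\chi$, with $\delta=1/K$ and $L=t(\Omega^B)^{1/2}$. Its conditions hold for $B\ge\poly$. For $M'=M^g$, the vector $u$ of Lemma~\ref{lem:tab} equals $LT(g)$. Bounding $\mathsf h^2$ by the chi-square divergence gives $7H^2\mathsf h_i^2\le\lambda_i$, where $\lambda_i=7H^2R^2/n_i$ on $\mathcal I$ and $\lambda_i=0$ elsewhere.

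By the definition of $F$, we have $\ip\lambda{x^\pi}\le\frac14\Delta(\pi)+\mathcal E$ with $\mathcal E=\ip\lambda{x^\star}+\frac14F(4\lambda)$. So the error in Lemma~\ref{lem:tab} is at most $\frac12\Delta(\pi)+\mathcal E$, and
\[
\Delta_{M^g}(\hpi)\ge\tfrac32F(2u/3)-\tfrac12\ell_{2u}(\hpi)-2\mathcal E\ge2F(u/2)-\tfrac12\ell_{2u}(\hpi)-2\mathcal E .
\]
We can write $4\lambda=Le$, where $e$ is supported on $\mathcal I$ and $e_i=672H^2R^2/(\sigma_i\sqrt{n_i})\le\poly/\sqrt B$. For $B\ge\poly$ we have $\|e\|\le1/14$, so Lemma~\ref{lem:F}(c) gives $F(4\lambda)\le\G_B(t/2)$. Lemma~\ref{lem:vT} now yields
\[
\E\,\Delta_{M^g}(\hpi)\ge\G_B(t/2)-\frac{14H^2R^2\,\mathcal C^\star+1}K\ge\G_B\Big(\frac1{48\sqrt K}\Big)-\frac{B\,\mathcal C^\star}K .
\]
This completes the proof of Theorem~\ref{thm:tab}.\qed

\section{Some missing derivations}\label{app:missing}

\textbf{Why local alternatives are random.} Consider a contextual bandit with $S$ equally likely contexts, two uniformly logged actions and Bernoulli rewards. A nonrandom local alternative moves each statistic by at most $\sqrt{2\log2}$ standard errors. The importance-weighted reward of any policy has variance at most $2$. So the optimal policy of $M$ loses at most $4/\sqrt K$ against every nonrandom alternative, whatever $M$ is. Yet the minimax suboptimality of this class has order $\sqrt{S/K}$ for $K\ge S$. Any single learner therefore misses the nonrandom benchmark by a factor of order $\sqrt S$.

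\textbf{Derivation of \eqref{eq:width}.} As $t\downarrow0$, $F(tz)/t=\sup_\pi\{\ip z{x^\pi-x^\star}-\Delta(\pi)/t\}$ decreases to $\sup_{x\in\mathcal X^\star}\ip z{x-x^\star}$, because the occupancies are bounded. Dominated convergence gives the equality. The inequality follows from $\ip{\Omega_h^{1/2}Z_h}{x_h}\le\|Z_h\|\|x_h\|_{\Omega_h}$ and Proposition~\ref{prop:omega}.

\textbf{Margin rates.} Let $V^z,Q^z$ be the optimal value functions of $M\oplus z$, and put $\varepsilon=\sum_h\|z_h\|$. Then $\|Q_h^z-Q_h^\star\|_\infty\le\varepsilon$, so
\[
F(z)=\sum_h\E_{\pi^\star}\big[V^z_h(s_h)-Q^z_h(s_h,a_h)\big]\le2\varepsilon\sum_h\P_{\pi^\star}\big(\mathrm{gap}_h(s_h)\le2\varepsilon\big).
\]
Set $z=t\Omega^{1/2}Z$ and take expectations.

\section{Auxiliary Lemmas}

\begin{lemma}[Subgaussian comparison; van Handel, 2025, Theorem 1.1]\label{lem:vH}
Let $X\in\R^n$ be centered, with $\P(|\ip vX|>x)\le2e^{-x^2/2}$ for all unit vectors $v$ and all $x\ge0$. Then $\E\Phi(X)\le\E\Phi(CZ)$ for every convex $\Phi:\R^n\to\R$, where $C$ is universal.
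\end{lemma}

The next lemma is the classical Gaussian multiplier argument (Ledoux and Talagrand, 1991).

\begin{lemma}\label{lem:gauss}
Let $X_1,\dots,X_K\in\R^n$ be i.i.d.\ and centered, with $\E[X_kX_k^\top]\preceq I$ and $\|X_k\|\le b$. If $\Phi$ is convex and $l$-Lipschitz, then
\[
\E\,\Phi\Big(K^{-1/2}\sum_kX_k\Big)\le\E\,\Phi(4Z)+3lbn\,e^{-K/(3b^2)}.
\]
\end{lemma}

\begin{proof}
Let $g_k$ be independent standard Gaussians with signs $\varsigma_k$. Symmetrization, followed by Jensen's inequality with $\E|g_k|=\sqrt{2/\pi}$, bounds the left side by
\[
\E\,\Phi\Big(2K^{-1/2}\sum_k\varsigma_kX_k\Big)\le\E\,\Phi\Big(\sqrt{2\pi/K}\sum_kg_kX_k\Big).
\]
Given the $X_k$, the last argument is Gaussian with covariance $\frac{2\pi}K\sum_kX_kX_k^\top$. By the matrix Chernoff bound (Tropp, 2012), $\sum_kX_kX_k^\top\preceq2KI$ except with probability $n(e/4)^{K/b^2}\le ne^{-K/(3b^2)}$. On the good event the covariance is at most $16I$, so the conditional expectation is at most $\E\Phi(4Z)$. Otherwise it is at most $\Phi(0)+\sqrt{2\pi}\,lb\le\E\Phi(4Z)+3lb$.
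\end{proof}

\end{document}
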